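\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Long Private Histories and the Exactness of Nonatomic Equilibria in Large Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a player in a large finite game, updating by Bayes' rule on all he has ever seen, can be led to doubt the stationary nonatomic equilibrium that everybody follows. States and actions are finite, and transitions are positive and continuously differentiable in the population distribution. Each player sees only the states and actions of $k$ of the $n$ players, himself included. When $k=o(n)$, beliefs always concentrate on the global attractor of the population dynamics, and for suitable $k=o(n)$ they can concentrate on any point of it. For fixed $k$, we assume that the equilibrium is locally asymptotically stable and that the remaining chain-recurrent points form finitely many transitive hyperbolic sets. Each set then has an index, which weighs the evidence a history can offer for the set against its instability. If all indices are negative, beliefs stay near the equilibrium after every on-path history, and a strict equilibrium is an exact Nash equilibrium of all large infinite-horizon games. If some index is positive, beliefs first fail at date $(\theta+o(1))n$, and for some payoffs so does exactness. We give a formula for $\theta$. An unstable invariant set can cause the failure by itself.

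\medskip
\noindent{\bf Keywords: }Nonatomic Game; Bayesian Updating; Exact Equilibrium; Topological Pressure

\noindent{\bf MSC Classification Codes: }91A15; 91A16; 60F10; 37D35
\end{abstract}

\section{Introduction}

A stationary equilibrium of a nonatomic game (NG) asks each player to act on his own state alone, trusting that the population is distributed as predicted. We study whether this trust survives in a large finite game when the player remembers everything and reasons by Bayes' rule. The answer gives conditions under which the NG equilibrium is an exact equilibrium of the finite game.

The question arises from Yang's \cite{Y17} treatment of sequential semi-anonymous NGs. There, regret is measured against a belief about the other players, and this belief must {\em asymptotically resemble} the NG prediction. Section 7 of that paper shows that resemblance is preserved when a player conditions on his present state at a fixed date. In the stationary case, the same step is left to depend on a conjecture about invariant laws.

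A player, however, has a whole past to condition on, and Nash equilibrium requires optimality after every past of positive probability. A fluctuation that carries the population elsewhere has prior odds exponentially small in the number $n$ of players. Meanwhile, $t$ periods of private experience can produce likelihood ratios exponentially large in $t$. Think of a firm in a market that is supposed to be booming. If its own sales stay poor for long enough, should it conclude that the market has slumped? Estimates at a fixed date cannot tell.

We work with finite state and action spaces and with positive, continuously differentiable transitions. Each player watches $k$ players, himself included, and does not observe realized payoffs. Theorem~\ref{t-attr} shows that the environments that can be believed with $k=o(n)$ are exactly the points of the global attractor of the population dynamics.

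Our main result, Theorem~\ref{t-main}, treats fixed $k$ under local stability and hyperbolicity assumptions. It includes the case $k=1$ of a player who sees only himself. Every recurrent set $K_i$ other than the equilibrium has a prior cost $V_i$ and an index $\Lambda_i$. For a fixed point or a cycle,
\[
\Lambda_i=k\times(\mbox{best log-likelihood ratio per period})-(\mbox{sum of positive Lyapunov exponents}).
\]
If all indices are negative, resemblance holds uniformly over on-path histories of all lengths. If one is positive, it first fails at date
\[
(\theta+o(1))\,n,\qquad \theta=\min_{i:\,\Lambda_i>0}V_i/\Lambda_i .
\]
Theorems~\ref{t-eq1} and~\ref{t-eq2} turn these results into conditions for exact equilibrium in pure plans. Failure can occur even when almost every trajectory converges to the equilibrium and the invariant laws concentrate on it.

Section~\ref{s-lit} reviews related work. Sections~\ref{s-ng} and~\ref{s-fin} set up the two games. Section~\ref{s-bel} treats beliefs, Section~\ref{s-eq} treats equilibria, and Section~\ref{s-ex} evaluates the indices in examples. Section~\ref{s-end} concludes. The general results are proved in the appendices.

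\section{Literature Survey}\label{s-lit}

Sequential NGs with individual states go back to Jovanovic and Rosenthal \cite{JR88}. Their equilibria were linked to approximate equilibria of finite games by Weintraub, Benkard, and Van Roy \cite{WBV08}, Adlakha, Johari, and Weintraub \cite{AJW15}, Yang \cite{Y17}, and Saldi, Ba\c{s}ar, and Raginsky \cite{SBR18}. For stationary games, Yardim, Goldman, and He \cite{YGH24} bounded ex ante regret by $O(n^{-1/2})$ under non-expansive population dynamics, and showed that it can decay more slowly otherwise. Djete and Touzi \cite{DT26} obtained bounds that are uniform in players' initial characteristics, in static and continuous-time models. These results do not control a player's posterior after arbitrarily long private histories, and we know of no earlier criterion for such control in this class of games.

That long private histories can upset a strict equilibrium is known from repeated games. Mailath and Morris \cite{MM06} showed this for strategies with unbounded recall under almost-public monitoring. Phelan and Skrzypacz \cite{PS12} verified equilibria by computing the set of attainable beliefs. We follow the same general approach. Here the strategies have no recall at all, and the hidden memory lies in the population's state.

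Our tools come from random perturbations of dynamical systems. The prior cost is a quasipotential in the sense of Freidlin and Wentzell \cite{FW12}, whose decomposition of paths we adapt. The relation between escape rates and unstable Jacobians is due to Bowen and Ruelle \cite{BR75}. The closest mathematical precedent is Kifer \cite{K90}, who related small-noise principal eigenvalues to topological pressure; see also Bassols-Cornudella, Castro, and Lamb \cite{BCL24}. Those works use a fixed potential. Ours varies in time with a worst-case history, our noise lives on a lattice, and we need posterior bounds that hold at all dates simultaneously. We therefore prove the required estimates directly.

\section{The Nonatomic Game}\label{s-ng}

\subsection{Primitives}

The state space $S$ and action space $X$ are finite, each with at least two elements. The discount factor is $\alpha\in[0,1)$. An environment is a joint distribution $\tau\in{\cal P}(S\times X)$. A player in state $s$ who takes action $x$ in environment $\tau$ receives $f(s,x,\tau)$ and moves to state $s'$ with probability $g(s,x,\tau|s')$. As in \cite{Y17}, kernels are read from left to right. The following is in force throughout.

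\begin{assumption}\label{a1}
The payoff $f$ is continuous in $\tau$. The kernel $g$ is strictly positive and continuously differentiable in $\tau$.
\end{assumption}

\subsection{Environments and Incentives}

Fix an action plan $\chi$, a kernel from $S$ to $X$. Let $U=\{(s,x):\chi(s|x)>0\}$ and $\Delta={\cal P}(U)$. For $u\in U$ and $u'=(s',x')\in U$, put
\[
p(u,\tau|u')=g(u,\tau|s')\,\chi(s'|x'),\qquad T\tau=\sum_{u\in U}\tau(u)\,p(u,\tau|\cdot).
\]
The map $T:\Delta\to\Delta$ moves the environment when everybody follows $\chi$. Fix a rest point $\tau^*=\sigma\otimes\chi$ of $T$, with state marginal $\sigma$. Distances are Euclidean. The derivative $DT$ acts on the space of zero-sum vectors, which has dimension $d=|U|-1$.

The {\em global attractor} is ${\cal A}=\bigcap_{t\ge0}T^t(\Delta)$. It is compact, contains $\tau^*$, and satisfies $T{\cal A}={\cal A}$. It equals $\{\tau^*\}$ exactly when $\tau^*$ is globally asymptotically stable.

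Let $v(s,z)$ be the discounted payoff from following $\chi$ from state $s$ against the environments $z,Tz,T^2z,\dots$. The gain from playing $x$ once is
\begin{equation}\label{e-G}
G(s,x,z)=f(s,x,z)+\alpha\sum_{s'}g(s,x,z|s')\,v(s',Tz)-v(s,z).
\end{equation}
Both $v$ and $G$ are continuous in $z\in\Delta$. The plan $\chi$ is a stationary Markov equilibrium in the sense of \cite{Y17} if $G(\cdot,\cdot,\tau^*)\le0$. If $\chi$ is pure, then $G=0$ for $(s,x)\in U$. We call a pure $\chi$ {\em strict on} $Z\subseteq\Delta$ if $G(s,x,z)<0$ for all $(s,x)\notin U$ and $z\in Z$. A {\em strict equilibrium} is a pure plan that is strict on $\{\tau^*\}$.

\section{The $n$-player Game}\label{s-fin}

Initial states are drawn independently from $\sigma$. Each player's environment is the empirical distribution of the other players' state-action pairs. Given all pairs, transitions are independent.

Each player watches a fixed set of $k$ players that includes himself. He sees their present states and recalls their past states and actions. He sees nothing else; in particular, payoffs give him no further information. A strategy may use all that he has seen. By symmetry we consider player 1, who watches players $1,\dots,k$.

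Suppose everybody follows $\chi$, and let $\tau_t$ be the empirical distribution of all $n$ pairs in period $t$. A {\em record} of length $t$ is a sequence $h=(a_1,\dots,a_t)$, where $a_j=(a_j^1,\dots,a_j^k)\in U^k$ lists the watched pairs in period $j$. Every record has positive probability. In statements about beliefs we also allow $k=0$, meaning no conditioning.

\begin{definition}
The doubt after a record $h$ of length $t$ is $b(h)=\EE[\,|\tau_t-\tau^*|\mid h]$. The date $H_n^k(\epsilon)$ is the least length of a record with $b(h)>\epsilon$, or $\infty$ if there is none.
\end{definition}

For fixed $k$ and records $h_n$, the statement $b(h_n)\to0$ says that the posterior law of the other players' pairs asymptotically resembles $(\tau^*)^{n-1}$, in the terminology of \cite{Y17}.

To compute posteriors, let $\mu_t$ be the empirical distribution of the $n-k$ unwatched players, so that $|\mu_t-\tau_t|=O(k/n)$. Let $\PP^h$ be the law of the Markov chain $(\mu_t)$ when the watched pairs are forced to follow $h$. Let $e_j^i$ be the environment of watched player $i$ in period $j$, which is a function of $a_j$ and $\mu_j$. Define
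\[
w_j=\prod_{i=1}^k\frac{p(a_j^i,e_j^i|a_{j+1}^i)}{p(a_j^i,\tau^*|a_{j+1}^i)},\qquad
\ell(a,z,\tilde a)=\sum_{i=1}^k\log\frac{p(a^i,z|\tilde a^i)}{p(a^i,\tau^*|\tilde a^i)}.
\]
By Assumption~\ref{a1}, $\ell$ is $O(k)$-Lipschitz in $z$ and vanishes at $z=\tau^*$, and
\begin{equation}\label{e-w}
\log w_j=\ell(a_j,\mu_j,a_{j+1})+O(k^2/n),\qquad \log w_j=O(k).
\end{equation}
The {\em weight} of a set $B$ of paths $(\mu_1,\dots,\mu_t)$ is $\EE^h[w_1\cdots w_{t-1};B]$. Write $Q(h)$ for the weight of all paths. Bayes' rule gives
\begin{equation}\label{e-bayes}
\PP(B\mid h)=\EE^h[w_1\cdots w_{t-1};B]\,/\,Q(h).
\end{equation}
For paths that start from a given $\mu_j$, the weight is $\EE^h[w_j\cdots w_{t-1};B\mid\mu_j]$. By the Markov property, weights multiply when paths are concatenated.

\section{Beliefs about Aggregate Environments}\label{s-bel}

\subsection{What Can Be Believed}

Our first result needs no hypothesis on the dynamics of $T$.

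\begin{theorem}\label{t-attr}
Under Assumption~\ref{a1}, the following hold.

(i) Let $k=k_n=o(n)$ and $\epsilon>0$. There is $c>0$ such that, for large $n$, every record $h$ of every length $t$ satisfies $\PP(\dist(\tau_t,{\cal A})>\epsilon\mid h)\le e^{-cn}$.

(ii) Let $z\in{\cal A}$ and $u\in U$. There are $k_n=o(n)$ and records $h_n$, of lengths $t_n$ and ending with player 1 at $u$, such that $\EE[\,|\tau_{t_n}-z|\mid h_n]\to0$.

(iii) If some orbit of $T$ stays bounded away from $\tau^*$, there are a fixed $k$ and an $\epsilon>0$ with $H_n^k(\epsilon)=O(n)$.
\end{theorem}

Part (iii) does not say how large $k$ has to be, or whether a player's own history is enough. We turn to that now.

\subsection{Evidence, Instability, and Prior Cost}

A {\em $\delta$-chain} is a sequence $(z_j)$ in $\Delta$ with $|z_{j+1}-Tz_j|\le\delta$. A point is {\em chain recurrent} if, for every $\delta>0$, some $\delta$-chain with at least one step leads from it to itself.

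A compact set $K$ with $TK=K$ is {\em hyperbolic} if there are $C$ and $\lambda\in(0,1)$ with the following property. Along every two-sided orbit $(z_j)$ in $K$, the zero-sum vectors split as $E_j^s\oplus E_j^u$, with projections of norm at most $C$. The map $DT(z_j)$ sends $E_j^s$ into $E_{j+1}^s$ and $E_j^u$ onto $E_{j+1}^u$. Finally, $|DT^t(z_j)y|\le C\lambda^t|y|$ on $E_j^s$, and $|DT^t(z_j)y|\ge C^{-1}\lambda^{-t}|y|$ on $E_j^u$.

\begin{assumption}\label{a2}
The rest point $\tau^*$ is locally asymptotically stable. The chain-recurrent set of $T$ is a disjoint union of $K_0=\{\tau^*\}$ and hyperbolic sets $K_1,\dots,K_r$, where $r\ge0$. Each $K_i$ is transitive, meaning that it is the $\omega$-limit set of one of its own points.
\end{assumption}

This allows sinks, saddles, sources, cycles, and chaotic sets. For $z\in K_i$ with $i\ge1$, choose a two-sided orbit in $K_i$ with $z_0=z$. Let $J_t(z)$ be the factor by which $DT^t(z)$ expands volume on $E_0^u$, with $J_t(z)=1$ if $E_0^u=\{0\}$. By Lemma~\ref{l-J} below, the choice of orbit matters only up to a bounded factor.

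For a record $h$ of length $t+1$, put
\[
{\cal L}(h,z)=\sum_{j=1}^t\ell(a_j,T^{j-1}z,a_{j+1}).
\]
This is the evidence that $h$ offers for the orbit of $z$ against $\tau^*$. A set $Z$ is {\em $(t,\delta)$-separated} if $\max_{0\le j<t}|T^jz-T^jz'|>\delta$ for all distinct $z,z'\in Z$.

\begin{definition}
For $i\ge1$, the index of $K_i$ is
\[
\Lambda_i=\Lambda_i^k=\lim_{\delta\downarrow0}\,\liminf_{t\to\infty}\frac1t\log A_t(\delta),\qquad
A_t(\delta)=\sup_{h,Z}\sum_{z\in Z}\frac{e^{{\cal L}(h,z)}}{J_t(z)},
\]
where $h$ ranges over records of length $t+1$ and $Z$ over $(t,\delta)$-separated subsets of $K_i$.
\end{definition}

The limit in $\delta$ is increasing, and it is finite because $T$ is Lipschitz. The index is a topological pressure, maximized over records. It involves neither $n$ nor the payoffs.

Next, for $\mu,\nu\in\Delta$, let
\begin{equation}\label{e-I}
I_0(\nu)=\sum_u\nu(u)\log\frac{\nu(u)}{\tau^*(u)},\qquad
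I(\mu,\nu)=\min_\gamma\sum_{u,u'}\gamma(u,u')\log\frac{\gamma(u,u')}{\mu(u)\,p(u,\mu|u')},
\end{equation}
where $\gamma$ ranges over couplings of $\mu$ and $\nu$. These functions are continuous and nonnegative, and $I(\mu,\nu)=0$ exactly when $\nu=T\mu$. The {\em cost} of a path $\nu_1,\dots,\nu_t$ is $I_0(\nu_1)+\sum_{j<t}I(\nu_j,\nu_{j+1})$. Let $V(\nu)$ be the infimum of the costs of paths ending at $\nu$. By Lemma~\ref{l-chain} below, $V$ takes a constant value $V_i>0$ on $K_i$ for each $i\ge1$.

\subsection{Main Result on Beliefs}

The next two estimates show that the index is the right growth rate. Both assume a fixed $k$, Assumptions~\ref{a1} and~\ref{a2}, and $i\ge1$.

\begin{proposition}\label{p-up}
For each $\eta>0$ there are $\delta'>0$ and $C$ such that the following holds for large $n$. For every record, starting date, starting point, and $t$, the $\delta'$-chains of $t$ steps that stay within $\delta'$ of $K_i$ have weight at most $n^Ce^{(\Lambda_i+\eta)t}$.
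\end{proposition}

\begin{proposition}\label{p-low}
For each $\eta>0$ there is $t_1$ such that, for large $n$ and every $t\ge t_1$, some record $h$ of length $t$ has $Q(h)\ge\exp\{(\Lambda_i-\eta)t-(V_i+\eta)n\}$.
\end{proposition}

The prefactor in Proposition~\ref{p-up} is only polynomial in $n$. This is what lets us sum over arbitrarily many large fluctuations and so cover all dates at once.

\begin{theorem}\label{t-main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and fix $k\ge0$.

(i) Suppose $\Lambda_i<0$ for all $i\ge1$. For each $\epsilon>0$ there is $c>0$ such that, for large $n$, every record $h$ of every length $t$ satisfies
\[
\PP(|\tau_t-\tau^*|>\epsilon\mid h)\le e^{-cn}.
\]
In particular, $H_n^k(\epsilon)=\infty$ for large $n$.

(ii) Suppose $\Lambda_i>0$ for some $i\ge1$. Then, for all sufficiently small $\epsilon>0$,
\[
\lim_{n\to\infty}\frac{H_n^k(\epsilon)}{n}=\theta:=\min_{i\ge1:\,\Lambda_i>0}\frac{V_i}{\Lambda_i}.
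\]

(iii) If $\max_{i\ge1}\Lambda_i=0$, then $H_n^k(\epsilon)/n\to\infty$ for every $\epsilon>0$.
\end{theorem}

\section{Exact Equilibria in Finite Games}\label{s-eq}

Let $\chi$ now be pure, so that a record is exactly what player 1 knows on the path of play. A {\em departure} after a record is a continuation strategy whose first action differs from the one $\chi$ prescribes. Let $D_n^k$ be the least length of a record after which some departure is strictly profitable, the others following $\chi$. If there is none, let $D_n^k=\infty$.

Every record has positive probability, and any pure deviation can be decomposed according to its first departure. So universal use of $\chi$ is a Nash equilibrium of the $n$-player game if and only if $D_n^k=\infty$. We then call $\chi$ {\em exact}.

\begin{theorem}\label{t-eq1}
Let Assumption~\ref{a1} hold and let $\chi$ be pure.

(i) If $\chi$ is strict on ${\cal A}$, then for every sequence $1\le k_n=o(n)$ it is exact for all large $n$.

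(ii) If $G(s,x,z)>0$ for some $s$, $x$, and $z\in{\cal A}$, then for some sequence $1\le k_n=o(n)$ it fails to be exact for all large $n$.
\end{theorem}

Apart from ties, exactness under all sublinear amounts of observation therefore amounts to optimality on the whole attractor. For a fixed amount of observation, the indices take over.

\begin{theorem}\label{t-eq2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\chi$ be pure, and fix $k\ge1$.

(i) Suppose $\Lambda_i<0$ for all $i\ge1$. For every $f$ and $\alpha$ that make $\chi$ a strict equilibrium, $\chi$ is exact for all large $n$.

(ii) Suppose $\Lambda_i>0$ for some $i\ge1$. For every such $f$ and $\alpha$, we have $\liminf_nD_n^k/n\ge\theta$. For every $\alpha$, there is a continuous $f$ that makes $\chi$ a strict equilibrium and has $D_n^k/n\to\theta$.
\end{theorem}

In the failures constructed for both theorems, the gain conditional on the record stays bounded away from zero as $n$ grows.

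\section{The Condition in Theorem~\ref{t-main}}\label{s-ex}

\subsection{Fixed Points and Cycles}

Let $K_i=\{z_1,\dots,z_m\}$ be a hyperbolic cycle. Form the graph on $U\times(\mathbb{Z}/m\mathbb{Z})$ in which the arc from $(u,j)$ to $(u',j+1)$ has length $\log[p(u,z_j|u')/p(u,\tau^*|u')]$. Let $\bar\ell_i$ be the largest mean arc length of a circuit. Separated sets have at most $m$ points, and the $k$ watched paths can be optimized separately. Hence
\begin{equation}\label{e-cycle}
\Lambda_i^k=k\,\bar\ell_i-\frac1m\sum_{|\lambda|>1}\log|\lambda|,
\end{equation}
where $\lambda$ runs over the eigenvalues of $DT^m(z_1)$, with multiplicity.

We have $\bar\ell_i>0$. Indeed, the matrices $p(\cdot,z_j|\cdot)$ cannot all equal the positive matrix $p(\cdot,\tau^*|\cdot)$, since the cycle would then converge to $\tau^*$. So the long-run mean arc length for a player driven by the cycle is a positive relative entropy.

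Thus a second attracting fixed point or cycle has a positive index for every $k\ge1$. An unstable one has a positive index exactly when $k$ exceeds its expansion rate divided by $\bar\ell_i$.

\subsection{A Majority Game}

Let $S=X=\{-1,1\}$, let $m$ be the mean state under $\tau$, and fix $\beta>1$. Put
\[
g(s,x,\tau|s')=\frac{1+s'\tanh\beta m}{2},\qquad f(s,x,\tau)=x\tanh\beta m .
\]
Each player is betting on his own next state. Let $\chi$ always play $1$. Then $T$ is the map $m\mapsto\tanh\beta m$, and $\chi$ is a strict equilibrium at its positive rest point $m_*$. The other recurrent sets are $K_1=\{0\}$ and $K_2=\{-m_*\}$. By (\ref{e-cycle}),
\[
\Lambda_1=-k\log(1-m_*)-\log\beta\;<\;\Lambda_2=k\log\frac{1+m_*}{1-m_*}=2k\beta m_* .
\]

Let $\psi(m)=\sum_\pm\frac{1\pm m}{2}\log(1\pm m)$ and $\Psi(m)=\psi(m)-\log\cosh\beta m$. Here
\[
I(m,m')=\psi(m')-\beta mm'+\log\cosh\beta m,\qquad I_0=I(m_*,\cdot),
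\]
so $I(m,m')-I(m',m)=\Psi(m')-\Psi(m)$. Reaching $m$ therefore costs at least $\Psi(m)-\Psi(m_*)$. A further step from $m\ge0$ to $m'\le0$ brings the total to at least
\[
\psi(m)+\psi(m')-\beta mm'-\Psi(m_*)\ge-\Psi(m_*).
\]
This bound is approached by following a reversed orbit from near $m_*$ to near $0$, and then an orbit towards $-m_*$. So $V_1=V_2=-\Psi(m_*)$, and
\[
\theta=\frac{2\log\cosh\beta m_*-\beta m_*^2}{2k\beta m_*}.
\]
For $\beta=2$ and $k=1$, this is about $0.17$.

For $k=1$, these very payoffs give $D_n^1/n\to\theta$. The record built for $K_2$ in the proof of Proposition~\ref{p-low} can be taken to show state $-1$ in all but a bounded number of initial periods. Fix a small $\eta>0$. By (\ref{e-forecast}) below, at some date within $\eta n$ of $\theta n$, the player assigns probability at least $e^{-\eta}(1+m_*)/2>1/2$ to another $-1$. He then gains by betting on it. The lower bound on $D_n^1$ is in Theorem~\ref{t-eq2}.

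\subsection{A Repeller Is Enough}

Let $S=X=\{0,1\}$, let $\chi$ always play $0$, and let $y$ be the share of players in state $1$. Each player's next state is $1$ with probability $\phi(y)$, so $T=\phi$. Take a continuously differentiable $\phi:[0,1]\to(0,1)$ such that
\begin{itemize}
\item $\phi(y)=0.5+5(y-0.5)$ on $[0.5,0.52]$, and $\phi(y)=0.5+5(0.6-y)$ on $[0.58,0.6]$;
\item $\phi>0.6$ on $(0.52,0.58)$, and $\phi<0.5$ on $(0.6,1]$;
\item on $[0,0.5)$, $\phi$ is strictly increasing and has a single fixed point $y_*$.
\end{itemize}
Let $\tau^*$ correspond to $y_*$. The points that never leave $[0.5,0.6]$ form a Cantor set $K_1$ of Lebesgue measure zero, and all other points converge to $y_*$. On $K_1$, the map is conjugate to the full shift on two symbols, and $J_t=5^t$. Assumption~\ref{a2} holds.

For $k=0$ the index is $\log(2/5)<0$. Letting $t\to\infty$ in Theorem~\ref{t-main}(i) shows that the invariant law of the $n$-player chain asymptotically resembles $\sigma^n$. So the conclusion of Conjecture 1 in \cite{Y17} holds in this game, for every $y_*$.

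For $k=1$, the best record always shows state $1$. Its likelihood ratio per period is $\phi(z)/y_*$, where $\phi(z)\in[0.5,0.6]$ on $K_1$. Hence
\[
\Lambda_1^1=\log(y_c/y_*),
\]
with a constant $y_c\in[0.2,0.24]$ that does not depend on $y_*$. If $y_*>y_c$, then $\chi$ is exact in large games whenever it is a strict equilibrium. If $y_*<y_c$, a player's own history can overturn his belief within $O(n)$ periods. Concentration of the invariant laws is therefore not enough to protect a player with full recall.

\section{Concluding Remarks}\label{s-end}

Whether a strict, locally stable NG equilibrium is exact in large finite games depends on the population dynamics far from that equilibrium. A distant invariant set matters when evidence for it can accumulate faster than the population would escape from it. These failures concern conditional gains after rare records, so they are consistent with the vanishing ex ante regret established in \cite{Y17}.

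Some cases remain open. When the largest index is zero, we do not decide whether beliefs fail at a superlinear date or never. For fixed $k$ and a positive index, we do not describe all payoffs for which exactness fails. Positivity of the transitions and unobserved payoffs are used throughout.

\bigskip
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

\section{Preliminary Lemmas}

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, the date, or the record. We write $\xi_j=\mu_{j+1}-T\mu_j$. The possible values of $\mu_j$ are called lattice points.

\begin{lemma}\label{l-step}
The following hold for large $n$, uniformly in the record, the date, and lattice points $\mu,\nu$.

(a) If $k=o(n)$ and $\delta>0$, then $\PP^h(|\xi_j|>\delta\mid\mu_j=\mu)$ and $\PP^h(|\mu_1-\tau^*|>\delta)$ are at most $e^{-cn}$, with $c=c(\delta)$.

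(b) If $k$ is fixed, then $\EE^h[e^{cn|\xi_j|^2}\mid\mu_j=\mu]\le C$.

(c) If $k$ is fixed, then $\PP^h(\mu_{j+1}=\nu\mid\mu_j=\mu)=e^{-nI(\mu,\nu)+o(n)}$ and $\PP^h(\mu_1=\nu)=e^{-nI_0(\nu)+o(n)}$.
\end{lemma}

\begin{proof}
The unwatched players move independently, one at $u$ having law $p(u,\mu|\cdot)+O(k/n)$. So (a) and (b) follow from Hoeffding's inequality \cite{H63}.

For fixed $k$, the $O(1/n)$ corrections change the probability of any outcome by a bounded factor. By Stirling's formula, a table $\gamma$ of transition frequencies then has probability $e^{-nR+o(n)}$, where $R$ is the sum minimized in (\ref{e-I}). There are polynomially many tables. Any coupling of $\mu$ and $\nu$ can be rounded to a table with the same marginals, changing its entries by $O(1/n)$. This gives the first formula in (c). The second is Stirling's formula for a multinomial law.
\end{proof}

For $z\in\Delta$, put
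\[
\Phi_{t,j}=DT^{t-j}(T^jz),\qquad W_t(z)=\sum_{j=1}^t\Phi_{t,j}\Phi_{t,j}^\top,\qquad \hat J_t(z)=\sqrt{\det W_t(z)} .
\]
The function $\hat J_t$ is continuous, $1\le\hat J_t\le e^{Ct}$, and $\hat J_1=1$.

\begin{lemma}\label{l-clt}
There is $C$, independent of $k$, $L$, and $\delta$, with the following property. For fixed $k$, integer $L\ge1$, and $\delta>0$, and for large $n$, uniformly in the record, the date, the lattice point $\mu$, and $z\in\Delta$:

(a) $\PP^h(|\mu_{j+L}-z|\le Ln^{-1/2}\mid\mu_j=\mu)\le CL^d/\hat J_L(\mu)$.

(b) If $|\mu-z|\le n^{-1/2}$, then, given $\mu_j=\mu$, the event
\[
|\mu_{j+L}-T^Lz|\le n^{-1/2}\quad\mbox{and}\quad|\mu_{j+i}-T^iz|\le\delta\ \mbox{ for }0\le i\le L
\]
has $\PP^h$-probability at least $1/(C\hat J_L(z))$.
\end{lemma}

\begin{proof}
By compactness, it suffices to consider sequences along which $\mu$ converges to some $z_0$. Given the past, $\sqrt n\,\xi_{j+i}$ is, up to $o(1)$, a normalized sum of independent bounded centered vectors. Its covariance converges in probability to $\Gamma(T^iz_0)$. Here $\Gamma(y)$ is the $y$-average over $u$ of the covariance matrix of one draw from $p(u,y|\cdot)$. Since $p$ is bounded below, $\Gamma$ lies between two positive multiples of the identity on zero-sum vectors.

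The central limit theorem and the differentiability of $T$ show that $\sqrt n(\mu_{j+L}-T^L\mu)$ converges in law to a centered Gaussian. Its covariance lies between $cW_L(z_0)$ and $CW_L(z_0)$. Its density is thus at most $C/\hat J_L(z_0)$, which gives (a).

For (b), we may also assume that $\sqrt n(\mu-z)\to y$ with $|y|\le1$. We need the Gaussian mass of the unit ball centered at $-\Phi_{L,1}DT(z_0)y$. The matrix $W_L$ dominates both the identity and $\Phi_{L,1}\Phi_{L,1}^\top$. So the quadratic form of $W_L^{-1}$ is bounded on this ball, independently of $L$, and the density there is at least $c/\hat J_L(z_0)$. The conditions involving $\delta$ fail with probability $o(1)$.
\end{proof}

\begin{lemma}\label{l-J}
On a hyperbolic set, $c\le J_t/\hat J_t\le C$ for all $t\ge1$. Consequently, $J_{t+t'}(z)$ and $J_t(z)J_{t'}(T^tz)$ agree up to a bounded factor.
\end{lemma}

\begin{proof}
On the orthogonal sum of $E_0^u$ and $E_t^s$, define $M(y,y')=\Phi_{t,0}y+y'$. Since the projections are bounded, $|\det M|$ agrees with $J_t(z)$ up to a bounded factor. Hyperbolicity gives $\|M^{-1}\Phi_{t,j}\|\le C(\lambda^j+\lambda^{t-j})$. So the map
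\[
B(y_1,\dots,y_t)=\sum_jM^{-1}\Phi_{t,j}y_j
\]
is bounded uniformly in $t$. It also has a uniformly bounded right inverse: put $\Phi_{1,0}y$ in the first slot and add $y'$ to the last. Thus $BB^\top=M^{-1}W_tM^{-\top}$ is bounded above and below, and we take determinants. The last claim follows because volume expansion is multiplicative along a fixed two-sided orbit.
\end{proof}

\begin{lemma}\label{l-rigid}
For a hyperbolic set $K$ there are $\delta_K>0$, $\rho<1$, and $C$ with the following property. Let $(\mu_j)$ and $(\mu'_j)$, $0\le j\le t$, be $\delta_K$-chains that stay within $\delta_K$ of $K$ and of each other. Let $\xi_j$ and $\xi'_j$ be their errors. Then
\[
|\mu_j-\mu'_j|\le C\Big(\rho^j+\rho^{t-j}+\sum_i\rho^{|i-j|}|\xi_i-\xi'_i|\Big).
\]
\end{lemma}

\begin{proof}
Put $\zeta_j=\mu_j-\mu'_j$. We claim that, for some integer $m$ and $\delta_K=1/m$,
\[
|\zeta_j|\le\tfrac12\max_{|i-j|\le m}|\zeta_i|+m\max_{j-m\le i<j+m}|\xi_i-\xi'_i|\qquad(m\le j\le t-m).
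\]
Otherwise, take a counterexample for each $m$, shift $j$ to $0$, and divide $\zeta$ by the first maximum. We have $\zeta_{i+1}=B_i\zeta_i+\xi_i-\xi'_i$, where $B_i$ averages $DT$ over the segment from $\mu'_i$ to $\mu_i$. A diagonal limit gives a two-sided orbit $(z_i)$ in $K$ and a bounded solution of $y_{i+1}=DT(z_i)y_i$ with $|y_0|\ge1/2$. Boundedness in forward time forces all unstable components to vanish. Boundedness in backward time then forces $y_0=0$, a contradiction.

Iterating the claim over the windows $|i-j|\le lm$, $l=0,1,\dots$, until an end of the chain is reached, gives the result with $\rho=2^{-1/m}$.
\end{proof}

Given $\delta>0$, call a step from $\mu$ to $\nu$ a {\em jump} if $|\nu-T\mu|>\delta$. The {\em jump cost} of a path is $I_0$ at its first point plus the sum of $I$ over its jumps.

\begin{lemma}\label{l-chain}
Let Assumption~\ref{a2} hold.

(a) For each $\epsilon>0$ there is $\delta>0$ such that $\delta$-chains starting within $\delta$ of $\tau^*$ stay at distance less than $\epsilon$ from it.

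(b) Let $N_0,\dots,N_r$ be sufficiently small open neighborhoods of $K_0,\dots,K_r$. There is $m$ such that, for all small $\delta$, every $\delta$-chain has at most $m$ terms outside $\bigcup_iN_i$ and never steps directly from one $N_i$ to another.

(c) The function $V$ is continuous, positive away from $\tau^*$, and constant on each $K_i$.

(d) For each $\eta>0$ and all small $\delta$, every path $(\nu_j)$ has jump cost at least $\max_jV(\nu_j)-\eta$.
\end{lemma}

\begin{proof}
(a) Take a closed ball about $\tau^*$ whose orbits stay within $\epsilon/2$ of $\tau^*$ and which some $T^m$ maps into the ball of half the radius. For small $\delta$, chains from this ball stay within $\epsilon$ for $m$ steps and are then back in the ball.

(b) A point that is not chain recurrent has a neighborhood that no $\delta$-chain visits twice, once $\delta$ is small. Cover the compact complement of $\bigcup_iN_i$ by $m$ such neighborhoods. The last assertion holds because the $K_i$ are disjoint, compact, and invariant.

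(c) Continuity follows from the uniform continuity of $I_0$ and $I$. Positivity follows from (a). Since $V(\nu)\le V(\mu)+I(\mu,\nu)$, the function $V$ does not increase along orbits. It is therefore constant on every $\omega$-limit set.

(d) It suffices to treat the last point of a path whose jump cost is at most $\max V$. Choose neighborhoods $N_i$ on each of which $V$ varies by at most $\eta/(2r+2)$. Let (b) hold for them with $\delta_0$ and $m$. For $\delta\le\delta_0$, the path has a bounded number of steps with error above $\delta_0$, because each adds at least a fixed amount to the jump cost. So it has at most $m_1$ terms outside $\bigcup_iN_i$, with $m_1$ independent of $\delta$.

Follow the path, and on entering any $N_i$ skip to the last visit to that set. There are at most $r+1$ skips, and together they raise $V$ by at most $\eta/2$. At most $m_1+r+1$ steps remain, and each raises $V$ by at most its $I$. Those that are not jumps contribute at most $\eta/2$ in total when $\delta$ is small. Since $V\le I_0$, the claim follows.
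\end{proof}

\section{Proofs of Section~\ref{s-bel}: the Attractor}

The pigeonhole step in the next lemma is of the kind used in reputation arguments; see Fudenberg and Levine \cite{FL89}.

\begin{lemma}\label{l-inv}
Let $K$ be nonempty and compact with $TK\subseteq K$, and let $\delta>0$. There are $k\ge1$ and $\gamma>0$ such that, for large $n$, some record $h$ of length $t=O(n)$ has $\PP(\dist(\tau_t,K)\le\delta\mid h)\ge\gamma$.
\end{lemma}

\begin{proof}
Let $\nu_t$ be the empirical distribution of the watched players. The positive matrices $p(\cdot,\tau|\cdot)$ contract $\ell^1$ distances between distributions by a common factor $\rho<1$. Moreover,
\[
\nu_{t+1}-\tau_{t+1}=(\nu_t-\tau_t)\,p(\cdot,\tau_t|\cdot)+\mbox{error},
\]
where the error has conditional expected norm at most $Ck^{-1/2}$. Choose $m$ with $2\rho^m\le\delta/8$. From any configuration in period $t$, Markov's inequality gives
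\begin{equation}\label{e-sample}
\PP(|\nu_{t+m}-\tau_{t+m}|>\delta/4)\le\beta_k:=C/(\delta\sqrt k).
\end{equation}

Fix an orbit $y_1,y_2,\dots$ in $K$. Let $\PP_y$ be the law of $k$ independent players who start from $\tau^*$ and face these environments. Then (\ref{e-sample}) also holds under $\PP_y$, with $y_{t+m}$ in place of $\tau_{t+m}$. Put $F_j=\{\dist(\nu_{jm+1},K)\le\delta/4\}$. If $\beta_k\le1/2$, then $\PP_y(F_1\cap\dots\cap F_n)\ge2^{-n}$.

Take any record of length $nm+1$. By Lemma~\ref{l-step}(c), and Lemma~\ref{l-clt}(b) with $L=1$, the event that $|\mu_j-y_j|\le n^{-1/2}$ throughout has $\PP^h$-probability at least $e^{-Cnm}$. This $C$ does not depend on $k$. On that event, the watched players' transition probabilities agree with those under $\PP_y$ up to a factor $e^{O(k/\sqrt n)}$ per period. Summing over records gives, for large $n$,
\[
\PP(F_1\cap\dots\cap F_n)\ge(2\gamma)^n,
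\]
with $\gamma\in(0,1/2)$ independent of $k$.

So $\PP(F_j\mid F_1\cap\dots\cap F_{j-1})\ge2\gamma$ for some $j\le n$. Hence some record $h$ of length $(j-1)m+1$ has $\PP(F_j\mid h)\ge2\gamma$. Choose $k$ with $\beta_k\le\gamma$. Then (\ref{e-sample}) gives $\PP(\dist(\tau_{jm+1},K)\le\delta\mid h)\ge\gamma$. By averaging, the same holds for some extension of $h$ by $m$ periods.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-attr}]
(i) Choose $m$ so that $T^m(\Delta)$ lies within $\epsilon/4$ of ${\cal A}$. Choose $\delta$ so that every $\delta$-chain of $m$ steps ends within $\epsilon/2$ of ${\cal A}$, as does every shorter one that starts within $\delta$ of $\tau^*$. By (\ref{e-w}), a product of at most $m$ factors $w_j$ lies between $e^{-Ckm}$ and $e^{Ckm}$.

For $t>m$, condition on $\mu_{t-m}$ in (\ref{e-bayes}) and use Lemma~\ref{l-step}(a). The posterior probability of a jump in the last $m$ steps is at most $me^{2Ckm-cn}$. For $t\le m$, the same bound covers all jumps together with the event $|\mu_1-\tau^*|>\delta$. Since $k=o(n)$, (i) follows.

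(iii) Apply Lemma~\ref{l-inv} to the closure $K$ of the orbit, with $\delta=\dist(\tau^*,K)/2$.

(ii) Fix $\epsilon,\kappa\in(0,1/2)$. We find, for large $n$, a record of $\lfloor\kappa n\rfloor$ players that ends with player 1 at $u$ and makes the expected distance to $z$ at most $4\epsilon$. Letting $\epsilon$ and $\kappa$ tend to zero slowly then proves the claim.

Since $T{\cal A}={\cal A}$, there are points $z_0=z,z_1,\dots$ with $Tz_{j+1}=z_j$. Their set $K$ of limit points satisfies $TK\subseteq K$. For a $\delta$ to be chosen, Lemma~\ref{l-inv} supplies $k_0$, $\gamma$, and a record $h$ of $k_0$ players, of length $t$. By compactness, there is $j_0$ such that every point within $\delta$ of $K$ is within $2\delta$ of one of $z_1,\dots,z_{j_0}$. So $\PP(|\tau_t-z_j|\le2\delta\mid h)\ge\gamma/j_0$ for some $j$ with $1\le j\le j_0$.

From there, let the unwatched players pass through lattice points nearest to $z_{j-1},\dots,z_0$, while the watched ones pass through prescribed pairs. By Lemma~\ref{l-step}(c), the event
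\[
B=\{|\tau_{t+j}-z|\le\epsilon,\mbox{ and player 1 is at }u\mbox{ in period }t+j\}
\]
has $\PP(B\mid h)\ge e^{-n\omega(\delta)-o(n)}$, where $\omega(\delta)\to0$ as $\delta\to0$.

Given $h$, players $k_0+1,\dots,n$ are exchangeable. Let $\nu$ be the empirical distribution of players $k_0+1,\dots,\lfloor\kappa n\rfloor$ in period $t+j$. Hoeffding's inequality for sampling without replacement \cite{H63} shows that $B'=\{|\nu-\tau_{t+j}|>\epsilon\}$ has $\PP(B'\mid h)\le e^{-cn}$ for large $n$. This $c$ depends on $\epsilon$ and $\kappa$ but not on $\delta$. Choose $\delta$ with $\omega(\delta)<c$.

Let $B''$ be the event that $|\nu-z|\le2\epsilon$ and player 1 is at $u$ in period $t+j$. It contains $B\setminus B'$, so $\PP(B'\mid B'',h)\to0$. Thus $\EE[\,|\tau_{t+j}-z|\mid B'',h]\le4\epsilon$ for large $n$. The conditioning event is a union of records of $\lfloor\kappa n\rfloor$ players, and one of them satisfies the same bound.
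\end{proof}

\section{Proofs of Section~\ref{s-bel}: Fixed Observation}

In this appendix $k$ is fixed, and constants may depend on it.

\begin{proof}[Proof of Proposition~\ref{p-up}]
Write $K=K_i$ and $\Lambda=\Lambda_i$, and number the times from $0$ to $t$. Parameters are chosen in the following order.
\begin{itemize}
\item $L$ is a large integer.
\item $\delta\le\delta_K/4$ is small. In particular, $\hat J_L$ changes by at most a factor $2$ over distances up to $2\delta$.
\item $M\ge L^2$ satisfies $A_M(\delta)\le e^{(\Lambda+\delta)M}$, and $Z$ is a maximal $(M,\delta)$-separated subset of $K$.
\item $\delta'\le\delta$ is so small that a $\delta'$-chain starting within $\delta'$ of a point stays within $\delta$ of that point's orbit for $M$ steps.
\end{itemize}
We may assume that $t=qM$ with $q\ge1$, since fewer than $M$ further steps change weights by a bounded factor. On each block of $M$ times, a chain as in the statement stays within $2\delta$ of the orbit of some point of $Z$. Fix such an itinerary $(z^1,\dots,z^q)$. Let $B$ be the set of chains as in the statement that follow it. We claim that, given the starting point,
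\begin{equation}\label{e-tube}
\PP^h(B)\le n^{C'}e^{Ct(\log L)/L}\prod_{l=1}^qJ_M(z^l)^{-1},
\end{equation}
where $C$ does not depend on $L$, $\delta$, or $M$, although $C'$ may.

By Lemma~\ref{l-step}(b), the paths with $n\sum_j|\xi_j|^2>Rt$ have probability at most $(Ce^{-cR})^t$. For a large constant $R$, this is below the product in (\ref{e-tube}). Discard those paths. If any remain in $B$, fix one of them, $\bar\mu$.

Every remaining path stays within $4\delta$ of $\bar\mu$ before time $t$. Lemma~\ref{l-rigid} and Young's convolution inequality give
\[
\sqrt n\,|\mu_j-\bar\mu_j|\le C\sqrt n\,(\rho^j+\rho^{t-j})+y_j,\qquad\sum_jy_j^2\le Ct .
\]
So $|\mu_j-\bar\mu_j|>Ln^{-1/2}$ at no more than $Ct/L^2+C\log n$ times.

Cut each block into $\lfloor M/L\rfloor$ pieces of $L$ steps and a remainder. Call a piece {\em good} if the path begins it within $2\delta$ of the corresponding orbit point $z$ of the itinerary, and ends it within $Ln^{-1/2}$ of $\bar\mu$. Given the past, a piece is good with probability at most $CL^d/J_L(z)$, by Lemmas~\ref{l-clt}(a) and~\ref{l-J}. On the remaining paths, all but $Ct/L^2+C\log n$ pieces are good.

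There are at most $2^{t/L}$ choices for the set of good pieces, and $J_L\le e^{CL}$. So the remaining paths have probability at most
\[
(CL^d)^{t/L}\;e^{CL(t/L^2+\log n)}\prod_{\rm pieces}J_L(z)^{-1}.
\]
By Lemma~\ref{l-J} and $M\ge L^2$, the product of the $J_L(z)$ over block $l$ is at least $e^{-CM/L}J_M(z^l)$. This proves (\ref{e-tube}).

On $B$, for large $n$, the product of the $w_j$ is at most $e^{C\delta t}\prod_le^{{\cal L}(h^l,z^l)}$. Here $h^l$ is the part of the record, of length $M+1$, that covers the steps of block $l$. Summing over itineraries bounds the total weight by
\[
n^{C'}e^{Ct(\delta+(\log L)/L)}A_M(\delta)^q .
\]
Taking $L$ large and then $\delta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-low}]
Take $\delta$ small. For all large $t$, there are a record $h'$ of length $t+1$ and a $(t,\delta)$-separated $Z\subseteq K_i$ with
\[
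\sum_{z\in Z}e^{{\cal L}(h',z)}/J_t(z)\ge e^{(\Lambda_i-\eta/2)t}.
\]
By continuity and compactness, there is $t_0$ such that every $z\in K_i$ ends a path with at most $t_0$ terms and cost at most $V_i+\eta/4$. At the price of a factor $t_0$ in the sum, we may assume that the number of terms is the same, say $t'$, for all $z\in Z$. Let $h$ consist of $t'-1$ arbitrary entries followed by $h'$.

Fix $z\in Z$. By Lemma~\ref{l-step}(c), $|\mu_{t'}-z|\le n^{-1/2}$ with $\PP^h$-probability at least $e^{-(V_i+\eta/2)n}$. Now apply Lemma~\ref{l-clt}(b) $\lceil t/L\rceil$ times, extending the record arbitrarily for the last piece, and use Lemma~\ref{l-J}. The path goes on to follow the orbit of $z$ within $\delta/2$ for $t$ steps with conditional probability at least $e^{-Ct/L-CL}/J_t(z)$.

These events are disjoint for distinct $z\in Z$. On the event for $z$, the product of the $w_j$ is at least $e^{{\cal L}(h',z)-C\delta t-Ct_0}$. Sum over $z$, with $\delta$ and $1/L$ small compared with $\eta$. Finally, truncate $h$ to length $t$, which changes $Q(h)$ by at most a factor $e^{Ct_0}$. For large $n$, all constant factors are absorbed by $e^{-\eta n/2}$.
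\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Since $|\mu_t-\tau_t|=O(1/n)$, we work with $\mu_t$. Set $\Lambda_0=0$. By (\ref{e-w}), Proposition~\ref{p-up} then also holds for $K_0$.

{\em Step 1: paths without jumps.} Given $\eta>0$, choose small open neighborhoods $N_i$ of the $K_i$, and then a small jump threshold $\delta$. We require Proposition~\ref{p-up} to apply to $\delta$-chains inside each $N_i$, Lemma~\ref{l-chain}(b) and (d) to hold, and $V\ge V_i-\eta$ on $N_i$ for $i\ge1$.

A path without jumps consists of at most $m+1$ stays in single sets $N_i$, together with at most $2m$ other steps. If it has $l$ steps, there are at most $C(l+1)^m$ ways to place and label the stays. Fix a real number $\lambda$. The jump-free paths of $l$ steps from a given point that meet only sets $N_i$ with $\Lambda_i\le\lambda$ therefore have weight at most
\begin{equation}\label{e-stretch}
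n^Ce^{(\lambda+2\eta)l}.
\end{equation}

{\em Step 2: proof of (i).} Choose $\eta$ with $\Lambda_i\le-6\eta$ for all $i\ge1$. By Lemma~\ref{l-chain}(a), we can take $N_0$ and $\delta$ so small that jump-free paths from $N_0$ stay at distance less than $\epsilon$ from $\tau^*$ and have all $w_j\ge e^{-\eta}$. By Lemma~\ref{l-step}(a), the paths of $l$ steps from any point of $N_0$ then have total weight at least $e^{-2\eta l}$.

Now consider paths of $l$ steps from a given point that avoid $N_0$ and make exactly $q$ jumps. The jumps from a given point at a given date have weight at most $Ce^{-cn}$. Apply (\ref{e-stretch}) with $\lambda=-6\eta$ to the $q+1$ jump-free parts, and sum over their lengths. The weight is at most
\[
e^{-3\eta l}\,(Cn^C)^{q+1}e^{-cnq}.
\]
The sum over $q\ge0$ is at most $n^Ce^{-3\eta l}$. The sum over $q\ge1$ is at most $e^{-cn}e^{-3\eta l}$, with a smaller $c$.

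Suppose $|\mu_t-\tau^*|\ge\epsilon$ and the last visit to $N_0$ was at date $j<t$. The path must then jump, either in the step leaving date $j$ or later. From any $\mu_j\in N_0$, such continuations have weight at most $e^{-cn}e^{-3\eta(t-j)}$. All continuations together have weight at least $e^{-2\eta(t-j)}$. By (\ref{e-bayes}), this event has posterior probability at most $e^{-cn}e^{-\eta(t-j)}$.

Paths that never visit $N_0$ start outside it, so they have weight at most $e^{-cn}e^{-3\eta(t-1)}$. Meanwhile $Q(h)\ge\frac12e^{-2\eta(t-1)}$. Adding this case and summing over $j$ proves (i).

{\em Step 3: no failure before $\theta n$.} Put $\theta=\infty$ in case (iii). Fix $0<\theta'<\theta$ and let $t\le\theta'n$. Sort the paths with $|\mu_t-\tau^*|\ge\epsilon$ into finitely many classes according to the sets $N_i$ they visit.

For a given class, let $\lambda$ be the largest of $0$ and the indices of the visited sets. If $\lambda>0$, let $\bar V=V_i$ for a visited set with $\Lambda_i=\lambda$. Otherwise, let $\bar V=\min\{V(\nu):|\nu-\tau^*|\ge\epsilon\}$. In both cases $\bar V>\theta'\lambda$, and the finitely many possible pairs $(\bar V,\lambda)$ do not depend on $\eta$.

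By Lemma~\ref{l-chain}(d), a path in the class has jump cost at least $\bar V-2\eta$. If it has $q$ jumps, its jump cost is also at least $c_1q$, where $c_1=c_1(\delta)>0$. So its jump cost is at least $(1-\eta)(\bar V-2\eta)+\eta c_1q$.

The first point, and the dates and endpoints of the $q$ jumps, can be chosen in $e^{(q+1)o(n)}$ ways. Use Lemma~\ref{l-step}(c) for the first point and the jumps, and (\ref{e-stretch}) in between. The class has weight at most
\[
\sum_{q\ge0}\exp\big\{-n(1-\eta)(\bar V-2\eta)-n\eta c_1q+(\lambda+2\eta)\theta'n+(q+1)\,o(n)\big\},
\]
where the $o(n)$ term does not depend on $q$. For small $\eta$, this is at most $e^{-cn}$.

On the other hand, by Lemmas~\ref{l-step}(a) and~\ref{l-chain}(a), the path stays in any given neighborhood of $\tau^*$ for $\theta'n$ periods with $\PP^h$-probability tending to one. Hence $Q(h)\ge e^{-o(n)}$. It follows that $b(h)\to0$ uniformly over records of length at most $\theta'n$. This proves (iii) and the lower bound in (ii).

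{\em Step 4: failure soon after $\theta n$.} Let $h^+$ extend a record $h$ of length $t$ by one period. By (\ref{e-w}) and (\ref{e-bayes}),
\begin{equation}\label{e-ratio}
\frac{Q(h^+)}{Q(h)}=\EE[w_t\mid h]\le1+Cb(h)+\frac Cn .
\end{equation}
Here $w_t$ is evaluated at the last entry of $h^+$. The left side is the probability the player assigns to that entry, divided by the probability the NG assigns to it. By Step 3 and (\ref{e-ratio}), $\log Q(h)\le o(n)$ uniformly over records of length at most $\theta'n$.

Let $i$ attain the minimum defining $\theta$, and fix $\theta''>\theta$. Proposition~\ref{p-low} gives a record of length $\lfloor\theta''n\rfloor$ with $\log Q\ge(\theta''-\theta)\Lambda_in-o(n)$. Some initial segment $h$ of this record, of length between $\lfloor\theta'n\rfloor$ and $\theta''n$, must then satisfy
\begin{equation}\label{e-forecast}
\log\frac{Q(h^+)}{Q(h)}\ge\frac{\theta''-\theta}{\theta''-\theta'}\,\Lambda_i-o(1).
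\end{equation}
By taking $\theta'$ close to $\theta$, we make the right side as close to $\Lambda_i$ as we wish. Then (\ref{e-ratio}) gives $b(h)\ge\epsilon_0$ for large $n$, with $\epsilon_0>0$ independent of $\theta''$. So $H_n^k(\epsilon)\le\theta''n$ for every $\epsilon<\epsilon_0$ and large $n$, which completes (ii).
\end{proof}

\section{Proofs of Section~\ref{s-eq}}

\begin{lemma}\label{l-gain}
Let $\chi$ be pure and $1\le k=o(n)$. After a record $h$ of length $t$, let player 1 use any continuation strategy, with resulting pairs $(s_{t+j},x_{t+j})$. His gain over following $\chi$, discounted to period $t$, is
\begin{equation}\label{e-gain}
\sum_{j\ge0}\alpha^j\,\EE[G(s_{t+j},x_{t+j},T^j\tau_t)\mid h]+o(1),
\end{equation}
uniformly in $h$ and the strategy. Here $\tau_t$ is computed with the actions that $\chi$ prescribes.

Suppose further that $Z$ is nonempty and compact, $TZ\subseteq Z$, and $\chi$ is strict on $Z$. Then there is $\epsilon>0$ such that, for large $n$, no departure is profitable after a record with $\EE[\dist(\tau_t,Z)\mid h]\le\epsilon$.
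\end{lemma}

\begin{proof}
Condition on the full configuration in period $t$. Player 1 changes each other player's environment by $O(1/n)$. By Hoeffding's inequality and induction on $j$, his own environment in period $t+j$ differs from $T^j\tau_t$ by $o(1)$ in expectation. For each fixed $j$, this is uniform in the configuration and the strategy.

By (\ref{e-G}), his expected payoff in period $t+j$ is therefore, up to $o(1)$, the expectation of
\[
G(s_{t+j},x_{t+j},T^j\tau_t)+v(s_{t+j},T^j\tau_t)-\alpha\,v(s_{t+j+1},T^{j+1}\tau_t).
\]
All terms are bounded, so we may multiply by $\alpha^j$ and sum. The terms in $v$ telescope to $v(s_t,\tau_t)$. Under $\chi$ the terms in $G$ vanish. This gives (\ref{e-gain}).

For a departure, the sum in (\ref{e-gain}) is at most $\EE[F(\tau_t)\mid h]$, where
\[
F(z)=\max_{(s,x)\notin U}G(s,x,z)+\sum_{j\ge1}\alpha^j\max_{s,x}G(s,x,T^jz).
\]
This function is continuous on $\Delta$ and negative on $Z$. Hence $F\le-c+C\dist(\cdot,Z)$, and the second claim follows.
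\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-eq1}]
Part (i) follows from Theorem~\ref{t-attr}(i) and Lemma~\ref{l-gain} with $Z={\cal A}$.

For (ii), apply Theorem~\ref{t-attr}(ii) to $z$ and the pair $u\in U$ whose state is $s$. After $h_n$, let player 1 play $x$ once and then return to $\chi$. By (\ref{e-gain}), his gain tends to $G(s,x,z)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-eq2}]
For a strict equilibrium, Lemma~\ref{l-gain} with $Z=\{\tau^*\}$ gives $D_n^k\ge H_n^k(\epsilon)$ for all small $\epsilon$ and large $n$. With Theorem~\ref{t-main}, this proves (i) and the first claim of (ii).

For the last claim, fix an $\epsilon$ for which Theorem~\ref{t-main}(ii) holds. Let $f(s,x,\tau)=0$ for $(s,x)\in U$, and $f(s,x,\tau)=|\tau-\tau^*|-\epsilon/2$ otherwise. Then $v=0$ and $G=f$, so $\chi$ is a strict equilibrium for every $\alpha$. After a record with $b(h)>\epsilon$, a one-period departure gains at least $\epsilon/2-o(1)$. Thus $D_n^k\le H_n^k(\epsilon)$ for large $n$, and $D_n^k/n\to\theta$.
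\end{proof}

\end{document}
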